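# How Many Pulses Does Goldberg's Max-Flow Algorithm Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goldberg's original max-flow algorithm works in pulses. In a pulse, excess moves across one edge, and then every vertex recomputes its label once. The first stage, which finds a minimum cut, takes $O(n^2)$ pulses. We determine how far this bound can be improved on networks with integer capacities and maximum flow value $F\ge1$.

The worst case of the first stage is $\Theta(n\min(n,F))$ pulses, even on planar networks on which no ties occur. If labels are recomputed *twice* per pulse, the worst case drops to $\Theta(n\min(n,\sqrt F))$. No other way of maintaining labels improves this order, provided the labels start exact and stay valid and non-decreasing, and each push moves as much flow as it can.

On unit-capacity networks without parallel edges, and with worst-case tie-breaking, two recomputations per pulse give $\Theta(n^{5/4})$ pulses, while the original algorithm needs $\Omega(n^{4/3})$.

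**Keywords:** network flow, push-relabel method, distributed algorithm, lower bound.

## 1. Historical Background

In 1985, Goldberg [Gold 1985] introduced what became the push-relabel method. He presented it as a synchronous algorithm with constant storage per edge and vertex, and proved that its first stage takes at most $2n^2$ pulses on a network with $n$ vertices.

One feature of this algorithm was dropped in the journal version with Tarjan [GT 1988]. In the original, all vertices recompute their labels in every pulse, whether or not they have excess. If only vertices with excess do so, a path that ends in a bottleneck already takes $\Omega(n^2)$ pulses, because the stranded excess must raise the labels one vertex at a time. The original algorithm finishes this example in $O(n)$ pulses.

In 1989, Cheriyan and Maheshwari [CM 1989] gave worst-case networks for the number of pushes under several selection rules. In 1997, Goldberg and Kennedy [GK 1997] proved that global label updates improve the sequential running time for bipartite matching. Shekhovtsov and Hlaváč [SH 2011] showed that a quadratic bound is tight for a variant that discharges whole regions. Synchronous implementations use global label updates as a heuristic [BBS 2015]. We know of no earlier tight bound on the number of pulses in terms of the flow value, either for the original algorithm or for exact labels.

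Other techniques give faster algorithms. For example, de Vos [Vos 2023] uses an interior point method to obtain $n^{1/2+o(1)}(\sqrt n+D)$ distributed rounds, for diameter $D$ and polynomially bounded capacities. See [KP 2026] for recent parallel algorithms. Our lower bounds concern the push-relabel method, not the max-flow problem itself.

Let $A_k$ be the first stage with $k$ label recomputations per pulse. Thus $A_1$ is Goldberg's algorithm, and $A_n$ always pushes with exact labels. We prove the following bounds on the number of pulses. The worst case is taken over networks and over tie-breaking.

| Algorithm | Integer capacities, flow value $F$ | Unit capacities, no parallel edges |
|---|---|---|
| $A_1$ | $\Theta(n\min(n,F))$ | $\Omega(n^{4/3})$ |
| $A_2$ | $\Theta(n\min(n,\sqrt F))$ | $\Theta(n^{5/4})$ |
| $A_k$, $k\ge3$ | $\Theta(n\min(n,\sqrt F))$ | $O(n^{5/4})$ |

The constants do not depend on $k$. Algorithm $A_2$ is as local as $A_1$ and uses the same storage.

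The $O(n^2)$ argument in Theorem 1 is that of [Gold 1985] and [GT 1988]. The cut estimate in Theorem 3 is that of Even and Tarjan [ET 1975]. Exits at increasing distances from the sink are a standard device in worst-case networks; see [Zad 1972].

## 2. Definitions and Notation

A network has $n$ vertices, a source $s$, a sink $t$, and a non-negative integer capacity $c(u,v)$ for each ordered pair of vertices. Its maximum flow value is $F\ge1$. In a *unit network* all capacities are 0 or 1, so $F<n$.

A *preflow* is an antisymmetric function $f\le c$ whose *excess* $\sum_u f(u,v)$ is non-negative at every $v\ne s$. The source is regarded as having infinite excess. An edge $(u,v)$ is *residual* if $f(u,v)<c(u,v)$.

Labels $l(v)$ lie in $\{0,\dots,n\}$, with $n$ standing for infinity. They are *valid* if $l(t)=0$ and $l(u)\le l(v)+1$ for every residual edge $(u,v)$. They are *exact* if they equal the residual distances to $t$. A residual edge is *admissible* if $l(u)=l(v)+1$. A vertex $v\ne t$ is *active* if it has positive excess and $l(v)<n$.

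## 3. Algorithm Description

Figure 1 gives $A_k$. Both kinds of step are synchronous. Flow received in a push step cannot be forwarded in the same step, and a sweep reads the labels as they were before that sweep.

```
start with the zero preflow and exact labels;
while some vertex is active do            (* one pulse *)
    PUSH STEP;
    repeat k times: SWEEP;

PUSH STEP: each active vertex goes through its admissible edges
    in any order, and sends on each the smaller of its remaining
    excess and the residual capacity;

SWEEP: each v ≠ t sets
    l(v) ← min(n, 1 + min{ l(w) : (v,w) is residual });
```

*Figure 1: The Algorithm $A_k$*

As in [Gold 1985], labels stay valid and never decrease, and the sink has received $F$ units when no active vertex remains. At most $n$ further sweeps make the labels exact (see the proof of Claim 1), which exhibits a minimum cut.

The reason that $k$ matters is the following. When an edge is saturated, a wave of label increases travels away from the sink at $k$ edges per pulse. For $k=1$, excess can keep pace with the wave and be carried a long way back while each label changes by only a constant. For $k\ge2$ the wave outruns the excess. We will see that a delay of $g$ pulses then costs about $g^2$ label increases, in an amortized sense.

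**Remark:** Our upper bounds also apply to finding a maximum flow. Once $F$ is known, attach a new source to $s$ by an edge of capacity $F$ and run $A_k$ again. All $F$ units reach $t$, so the result is a flow. We do not analyze the second stage of [Gold 1985].

## 4. Upper Bounds on the Number of Pulses

### 4.1. Any Number of Sweeps

**Claim 1:** In any $2n$ consecutive pulses, flow reaches $t$ or the algorithm stops.

**Proof:** Call a vertex *unsettled* if its label is below $n$ and it has no admissible path to $t$. Let $I$ be the least label of an unsettled vertex, or $n$ if there is none. Let $L$ be the least label of an active vertex.

A sweep preserves admissible paths to $t$. An unsettled vertex with label $I$ has no admissible edge, so a sweep increases $I$ unless $I=n$. After a push step, $I$ is at least the old value of $\min(I,L)$.

Hence every pulse that starts with $L\ge I$ increases $I$. Within $n$ pulses the algorithm stops or $L<I$. In the latter case each further pulse decreases $L$ and preserves $L<I$, until flow reaches $t$. •

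**Theorem 1:** For every $k\ge1$, $A_k$ takes $O(n\min(n,F))$ pulses.

**Proof:** Claim 1 gives the bound $2n(F+1)$. For the other bound, let $\Psi$ be the largest active label. Suppose $w$ attains it after a pulse in which $l(w)$ grew by $d$. Either $w$ received flow, so its old label was below the old $\Psi$, or $w$ was active and kept some excess, so $d\ge1$. In both cases $\Psi$ grows by at most $2d-1$. Labels grow by at most $n^2$ in total, so there are $O(n^2)$ pulses. •

### 4.2. Isolating a Gap

For the rest of Section 4, let $k\ge2$. A *step* is a push step or a sweep. State $z$ is the state after $z$ steps. It has preflow $f_z$ and labels $l_z$, and is preceded by $p(z)$ push steps and $q(z)$ sweeps. For convenience, pulses continue forever after the last active vertex disappears. Among $N$ consecutive steps, at most $\lceil N/3\rceil$ are push steps, so

$$\#\text{sweeps}-\#\text{push steps}\ \ge\ (N-4)/3. \tag{1}$$

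A *gap* is a pair $a<b$ such that $t$ receives flow in pulses $a$ and $b$ and in no pulse between them. Its *length* is $b-a$. There are fewer than $F$ gaps. Our goal is to show that few of them are long.

Fix a gap $(a,b)$. A push made by $u$ from state $z$ has *due time* $p(z)+l_z(u)$. This is the pulse in which the flow would reach $t$ if nothing delayed it. The push is *early* if its due time is at most $a$, and *late* otherwise.

We remove the early pushes from consideration by performing them in advance. Let $\tilde f_z$ be $f_z$ plus all early pushes not yet made. Define

$$d_z(v)=\min_{y\ge z}\max\bigl(l_y(v),\,a-p(y)\bigr),\qquad \lambda_a(v)=d_0(v).$$

The same formula defines $\lambda_a$ for every integer $a$, and $\lambda_a$ is non-decreasing in $a$. The labels $d_z$ are non-decreasing in $z$ and do not change in a push step. They satisfy $d_z\le n$, $d_z(t)=0$, and $l_z\le d_z\le\max(l_z,a-p(z))$. Considering $y\ge z$ and $y<z$ separately in the definition of $\lambda_b$ gives

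$$\lambda_b(v)\ge\min\bigl(d_z(v),\,b-p(z)\bigr). \tag{2}$$

Call $v$ *current* at $z$ if $p(z)+d_z(v)>a$. This is equivalent to $p(z)+l_z(v)>a$. A current vertex takes part in no further early push. Its label, excess and incident flows are therefore the same in $(\tilde f_z,d_z)$ as in $(f_z,l_z)$.

Let $Z$ be the state just after push step $b$. For $z\le Z$, the *loaded* vertices are $s$ and the vertices other than $t$ with positive excess in $\tilde f_z$. In state $Z$ we also count $t$ as loaded. No late push enters $t$ before the step that leads to $Z$.

**Claim 2:** Each $\tilde f_z$ is a preflow. Suppose a late push from $u$ to $v$ is made from state $z<Z$. Then $d_z(u)=d_z(v)+1$. In $\tilde f_z$, vertex $u$ is loaded and $(u,v)$ is residual. In $\tilde f_{z+1}$, vertex $v$ is loaded and $(v,u)$ is residual.

**Proof:** List the pushes incident to a vertex in order of time, placing outgoing pushes before incoming ones within a step. Due times are non-decreasing along this list. The pushes included in $\tilde f_z$ thus form an initial segment, so the capacity and excess constraints hold at that vertex. The other assertions hold because $u$ is current at $z$ and $v$ is current at $z+1$. •

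**Claim 3:** If $(u,v)$ is residual in $\tilde f_z$, then $d_{z+1}(u)\le d_z(v)+1$. In particular, $d_z$ is valid for $\tilde f_z$.

**Proof:** Choose $y\ge z$ with $d_z(v)=\max(l_y(v),a-p(y))$. It suffices to find $x\ge z$ with

$$\max\bigl(l_{x+1}(u),\,a-p(x+1)\bigr)\le d_z(v)+1.$$

If $(u,v)$ is residual in $f_y$, take $x=y$. Otherwise $f_y(u,v)>\tilde f_z(u,v)$, and there are two possibilities.

(i) A late push from $u$ to $v$ is made from a state $x$ with $z\le x<y$. Then $a-p(x)<l_x(u)\le l_y(v)+1$.

(ii) An early push from $v$ to $u$ is made from a state $x\ge y$. Then $l_x(u)<a-p(x)\le a-p(y)$.

In either case this $x$ will do. •

From now on, "residual" refers to $\tilde f_z$ unless stated otherwise. Let $L(z)$ be the least value of $d_z$ on a loaded vertex. Let $\delta_z(w)$ be the residual distance from the set of loaded vertices to $w$. By validity,

$$d_z(w)\ge L(z)-\delta_z(w). \tag{3}$$

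**Claim 4:** Up to state $Z$, a push step increases $\delta(w)$ by at most 1, and a sweep leaves it unchanged.

**Proof:** Take a shortest path from a loaded vertex $u$ to $w$. If a push step saturates some of its edges, the head of the last such edge is loaded afterwards. Otherwise the path survives. Then either $u$ stays loaded, or $u$ has pushed to a vertex that is now loaded and has a residual edge to $u$. Sweeps do not change the preflow. •

The *height* of the gap is $\max_{z\le Z}L(z)$. It is less than $n$, since no late push could follow a state with $L=n$.

A sweep does not decrease $L$, and a push step decreases it by at most 1. Hence $p(z)+L(z)$ is non-decreasing. It ends at $b$. It starts at $L(0)\le d_0(s)\le a$, because no flow reaches $t$ before pulse $l_0(s)$.

### 4.3. Signals

The quantity $q(z)-L(z)$ increases by at most 1 per step, and it is larger at $Z$ than at any earlier state. For each integer $\sigma$ from $-L(0)$ to $q(Z)$, let $z_\sigma$ be the first state in which it equals $\sigma$. Put $\tau_\sigma=p(z_\sigma)+L(z_\sigma)$. These numbers are non-decreasing; the first is at most $a$ and the last is $b$.

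**Definition:** *Signal $\sigma$ reaches* a vertex $w$ at the first state $y$ with $q(y)-d_y(w)\ge\sigma$. We write $\mu_\sigma(w)=d_y(w)$ for this state.

Clearly $\lambda_a(w)\le\mu_\sigma(w)\le\mu_{\sigma+1}(w)$. Push steps do not affect the inequality $q-d(w)\ge\sigma$. By Claim 3, if it holds for $w$ before a sweep and $(u,w)$ is residual, then it holds for $u$ after the sweep.

Fix $\sigma<q(Z)$. Write $z=z_\sigma$, $z'=z_{\sigma+1}$, $H=L(z)$ and $H'=L(z')$. Let there be $P$ push steps and $Q$ sweeps between $z$ and $z'$. Then

$$H'=H+Q-1,\qquad \Delta_\sigma:=\tau_{\sigma+1}-\tau_\sigma=z'-z-1. \tag{4}$$

Since $p(z')+H'\le b$, inequality (2) gives

$$\lambda_b\ge\min(d_{z'},H'). \tag{5}$$

**Claim 5:** Suppose signal $\sigma$ reaches $w$ at state $y$, and $w$ is loaded at a state $x$ with $y\le x\le z$. Then $x=z$ and no sweep lies between $y$ and $x$.

**Proof:** If no sweep lies between them, then $q(x)-L(x)\ge\sigma$, so $x=z$. Now take a counterexample with least $x$. A sweep lies between $y$ and $x$, and before $x$ no vertex is loaded once it has been reached. So $w$ becomes loaded through a push from some $u$ in the last step, and it takes part in no late push between $y$ and $x-1$. Thus $(u,w)$ is residual throughout that period, and the first sweep after $y$ brings the signal to $u$. But $u$ is loaded at $x-1$, a contradiction. •

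The next claim is the main step. It says that a delay occurring well inside the gap raises the labels along a long path.

**Claim 6:** Let $M\ge1$ be an integer. If $\tau_\sigma\ge a+2M+1$ and $\Delta_\sigma>0$, there are vertices $w_1,\dots,w_M$ with

$$\mu_\sigma(w_i)=H-i,\qquad \mu_{\sigma+1}(w_i)\ge H-i+\Delta_\sigma/9.$$

**Proof:** We first construct a path $w_0,w_1,\dots$ such that signal $\sigma$ reaches $w_i$ at a state $y_i$ with $q(y_i)=q(z)-i$ and $d_{y_i}(w_i)=H-i$. Let $w_0$ be loaded at $z$ with label $H$. It has the required property by Claim 5.

Suppose $i<M$ and $w_i\ne t$. At most $i+1$ push steps lie between $y_i$ and $z$, so

$$p(y_i)+H-i\ \ge\ \tau_\sigma-2i-1\ \ge\ a+2. \tag{6}$$

Thus $w_i$ is current at $y_i$. Also $y_i>0$, since otherwise $H-i=-\sigma\le L(0)\le a$, contrary to (6). Hence $y_i$ follows a sweep, which gives $w_i$ the label $H-i<n$ in the actual execution. So there is an edge $(w_i,w_{i+1})$, residual in $f_{y_i-1}$, with $l_{y_i-1}(w_{i+1})=H-i-1$.

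By (6), $w_{i+1}$ is current at $y_i-1$. The edge is therefore residual in $\tilde f_{y_i-1}$, and the signal reaches $w_{i+1}$ at a state $y_{i+1}\le y_i-1$. By Claim 5, $w_{i+1}$ is not loaded in any state from $y_{i+1}$ to $z$. Hence the edge is residual in all these states. A sweep between $y_{i+1}$ and $y_i-1$ would bring the signal to $w_i$ before $y_i$, so there is none. Thus $w_{i+1}$ has the required property. The construction stops at $w_M$ or at $t$.

Now fix $w_i$ on this path with $i\ge1$, and put $r=\mu_{\sigma+1}(w_i)-(H-i)\ge0$. Call a vertex $w$ *lit* in a state if $q-d(w)\ge\sigma+1$ there. Thus $z'$ is the first state with a lit loaded vertex. Vertex $w_i$ first becomes lit just after a sweep, at a state $y$ with $q(y)=q(z)+r+1-i$. There are two cases.

(i) If $r+1\le i$, then $y\le z$. Each sweep between $y$ and $z$ lights the preceding vertex of the path. So $w_{r+1}$ is lit at $z$, and $\delta_z(w_{r+1})\le r+1$.

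(ii) If $r+1>i$, then between $z$ and $y$ there are $r+1-i$ sweeps and at most that many push steps. So $y\le z+2r$. If $y<z'$, Claim 4 gives $\delta_y(w_i)\le r+1$.

Suppose $r=0$. Then (i) applies and $d_z(w_1)\le H-1$. If the next step is a sweep, it lights $w_0$. If it is a push step, then $w_0$, which is current and active and has an admissible edge, loads a vertex with label $H-1$. Either way $z'=z+1$, contradicting $\Delta_\sigma>0$. Therefore $r\ge1$. In particular $w_i\ne t$, so the path does extend to $w_M$.

By (i) and (ii), either $z'\le z+2r$, or some state $x<z'$ with $z\le x\le z+2r$ has a lit vertex with $\delta\le r+1$. In the latter case consider the least value of $\delta$ on a lit vertex. It is positive before $z'$. Each sweep decreases it by at least 1, and each push step increases it by at most 1. By (1), $z'-1-x\le3r+4$. In both cases (4) gives $\Delta_\sigma\le5r+4\le9r$. •

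### 4.4. Counting the Gaps

**Lemma 1:** For $k\ge2$ and $g\ge63$, the number of gaps of length at least $g$ and height at most $h$ is $O(nh/g^2)$.

**Proof:** Call such a gap *abrupt* if some $\Delta_\sigma\ge g/3$, and *gradual* otherwise.

*Gradual gaps.* Say that a pair $(w,j)$ with $0\le j<h$ *belongs* to the gap $(a,b)$ if $\lambda_a(w)\le j<\lambda_b(w)$. Each of the $nh$ pairs belongs to at most one gap.

In a gradual gap some $\tau_\sigma$ lies in $[a+g/3,\,a+2g/3)$. The values $\Delta_\sigma$ from this index on sum to at least $g/3$. Apply Claim 6 to each positive one, with $M=\lfloor(g/3-1)/2\rfloor\ge g/7$, and consider the pairs

$$(w_i,j),\qquad 1\le i\le M,\quad H-i\le j<H-i+\lceil\Delta_\sigma/9\rceil.$$

They satisfy $\lambda_a(w_i)\le\mu_\sigma(w_i)\le j<\mu_{\sigma+1}(w_i)$. The $w_i$ are distinct, and different signals give different pairs.

We have $Q\ge\lfloor2(\Delta_\sigma+1)/3\rfloor\ge\lceil\Delta_\sigma/9\rceil$, so $j<H'\le h$ by (4). If signal $\sigma+1$ has reached $w_i$ by $z'$, then $d_{z'}(w_i)\ge\mu_{\sigma+1}(w_i)>j$. If not, then $d_{z'}(w_i)>H'>j$. By (5), all the pairs belong to the gap. There are at least $(g/7)(g/27)$ of them, so at most $189nh/g^2$ gaps are gradual.

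*Abrupt gaps.* Put $\gamma=\lfloor g/54\rfloor$. For each abrupt gap fix $\sigma$ with $\Delta_\sigma\ge g/3$. By (1) and (4),

$$H'-P=H+Q-P-1\ge H+g/9-2\ge H+3\gamma. \tag{7}$$

Let $x$ be the multiple of $\gamma$ with $H+\gamma<x\le H+2\gamma$. Then $x+\gamma\le H'\le h$. Associate with the gap the number $x$ and the set $S=\{w:d_{z'}(w)\ge x\}$.

Consider two abrupt gaps with the same $x$. Keep the notation above for the later one. For the earlier one, let $\bar S$ be its set, and let $\bar f,\bar d$ be its modified preflow and labels at its own state $z'$. Every loaded vertex of $\bar f$ has $\bar d\ge x+\gamma$. By (5) for the earlier gap,

$$d_{z'}\ge d_z\ge\lambda_a\ge\min(\bar d,\,x+\gamma).$$

Hence $\bar S\subseteq S$. Let $v_0$ be loaded in $\tilde f_z$ with $d_z(v_0)=H$. The same inequality gives $\bar d(v_0)\le H$, so $v_0$ is not loaded in $\bar f$.

Decompose $\tilde f_z-\bar f$ into paths and cycles. This gives a simple path $v_e,\dots,v_1,v_0$ along which $\tilde f_z>\bar f$, where $v_e$ has smaller net inflow in $\tilde f_z$ than in $\bar f$. The sink does not have smaller inflow, so $v_e$ is loaded in $\bar f$.

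The path is residual in $\bar f$, so $\bar d(v_i)\le H+i$. It follows that $e>\gamma$ and that $v_1,\dots,v_\gamma\notin\bar S$. The reversed path is residual in $\tilde f_z$, so $\delta_z(v_i)\le i$. For $i\le\gamma$, Claim 4, (3) and (7) give

$$d_{z'}(v_i)\ge H'-P-\gamma\ge H+2\gamma\ge x.$$

Thus $|S|\ge|\bar S|+\gamma$. At most $1+n/\gamma\le2n/\gamma$ abrupt gaps share a value of $x$, and there are at most $h/\gamma$ values. •

By Lemma 1, the $j$-th longest gap of height at most $h$ has length $O(1+\sqrt{nh/j})$. So any $K$ gaps of height at most $h$ have total length

$$O\bigl(K+\sqrt{Knh}\bigr). \tag{8}$$

By Claim 1, only $O(n)$ pulses lie outside all gaps.

**Theorem 2:** For every $k\ge2$, $A_k$ takes $O(n\min(n,\sqrt F))$ pulses.

**Proof:** If $F\le n^2$, use (8) with $K\le F$ and $h=n$. Otherwise use Theorem 1. •

**Theorem 3:** For every $k\ge2$, $A_k$ takes $O(nF^{1/4})=O(n^{5/4})$ pulses on a unit network.

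**Proof:** Consider a gap $(a,b)$ of height $h$, attained at state $z$. Let $F-R$ units reach $t$ by pulse $a$, and let $n_j$ be the number of vertices with $d_z=j$. For $1\le j\le h$, the set $\{d_z\ge j\}$ contains all loaded vertices and not $t$. The net flow out of it is $F-R$, so the residual capacity out of it is at least $R$. By validity, this capacity is at most $2n_jn_{j-1}$. Some $j$ has $n_j+n_{j-1}\le2n/h$, and therefore $h\le n\sqrt{2/R}$.

At most $2^i$ gaps have $2^i\le R<2^{i+1}$. By (8), their total length is $O(2^i+n2^{i/4})$. Sum over $2^i\le F<n$. •

## 5. Worst-Case Networks

In this section $n$ is sufficiently large. Networks are padded to $n$ vertices with isolated vertices. A *wide* edge has capacity $F+1$. A *ladder* is a path of wide edges $\cdots\to x_2\to x_1\to x_0=t$ with no other edges leaving it. The label of $x_j$ is always $j$, and flow that enters a ladder never leaves it.

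### 5.1. Arbitrary Relabeling

A *pulse method* starts with the zero preflow and exact labels, and runs until $t$ has received $F$ units. In each pulse it makes any set of pushes on admissible edges. Each push sends the smaller of the remaining excess and the residual capacity, and flow moves at most one edge per pulse. Between pulses the method may raise labels in any way that keeps them valid. It may use full knowledge of the network. Every $A_k$ is a pulse method.

**Theorem 4:** For every $F\ge1$ there is a network with $n$ vertices and flow value $F$ on which every pulse method takes $\Omega(n\min(n,\sqrt F))$ pulses.

**Proof:** First let $F=r^2$ with $r\ge2$, and let $g\ge1$. Take a center $o$ with $r$ legs, each a path of $g$ edges that are wide in both directions. Add an edge $(s,o)$ of capacity $F$. For $0\le j<r$, give the tip of each leg an *exit $j$*, which is an edge of capacity 1 to the ladder vertex $x_{j(2g+1)}$. There are at most $4rg$ vertices, and all $F$ exits must be used.

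Regard the residual capacity of $(s,o)$ as flow located at $s$. A push along a leg or between $s$ and $o$ moves all the flow located at its tail. So all flow that has not used an exit is always at a single vertex.

When a tip uses exit $j\ge1$, its label is $j(2g+1)+1$. Leg edges are always residual, so every tip then has label at least $(j-1)(2g+1)+2$. By validity, every exit $j-1$ has already been used. Hence the flow must visit all $r$ tips for each $j$ in turn. This takes at least $2gr(r-1)\ge gr^2$ pulses.

For general $F\ge4$, take $r=\lfloor\min(\sqrt F,n/4)\rfloor$ and $g=\lfloor n/(4r)\rfloor$, and add an edge $(s,t)$ of capacity $F-r^2$. For $F<4$, use a path. •

### 5.2. One Sweep per Pulse

**Theorem 5:** For every $F\ge1$ there is a planar network with $n$ vertices and flow value $F$ on which $A_1$ has only one execution, and this execution takes $\Omega(n\min(n,F))$ pulses.

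**Proof:** Let $N=\lfloor n/6\rfloor$, and first assume $F\le N-2$. Take a ladder $x_{2F},\dots,x_0$, vertices $v_0,\dots,v_{4N}$, and the following edges:

- $(s,v_0)$, of capacity $F$;
- wide *forward* edges $(v_i,v_{i+1})$;
- *backward* edges $(v_{i+1},v_i)$ of capacity $i-N+1$, for $i\ge N$;
- for $N\le c<N+F$, an *entry* $(v_0,v_{2c-2})$ and an *exit* $(v_c,x_{2(c-N)})$, both of capacity 1.

Drawing the entries above the path and the exits below it shows that the network is planar. All entries end to the right of all exits.

The first pulse moves $F$ units to $v_0$ and gives $s$ the label $n$. The execution then has rounds $c=N,\dots,N+F-1$. Put $\beta=2(c-N)+1$. We show that round $c$ starts in the following situation.

(a) For each earlier round $c'$, one unit has gone through entry $c'$, along backward edges, and through exit $c'$. There is no other flow on the path, and the remaining units are at $v_0$. In particular, no edge $(v_{i+1},v_i)$ with $i<c$ is residual.

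(b) $l(v_0)=\beta+c-1$, and $l(v_i)=\beta+|i-c|$ for $1\le i\le2c$. Labels are non-decreasing in $i$ for $i\ge c$.

This holds for $c=N$. Consider a round other than the last, and number its pulses from 1.

*The leading unit.* In pulse 1 the only admissible edge at $v_0$ is entry $c$. One unit takes it, and $l(v_0)$ becomes $\beta+c$. This unit must follow the backward edges. In pulse $c-1$ it saturates $(v_{c+1},v_c)$, and $l(v_{c+1})$ becomes $\beta+2$, where exit $c+1$ holds it. In pulse $c$ the unit saturates exit $c$. The only residual edge out of $v_c$ is now the forward one, so $l(v_c)$ becomes $\beta+3$.

*The right part.* For $i\ge c+2$, every sweep of the round sets $l(v_i)$ to one more than the previous label of $v_{i-1}$. Indeed, the backward edge stays residual, and this rule keeps the labels non-decreasing in $i$ from $v_{c+1}$ on, so the forward edge offers no smaller value. An exit at $v_i$ offers $\beta+2(i-c)$. A reversed entry, present only for $i\le2c-2$, offers at least $\beta+c$. Neither is smaller than $\beta+1+i-c$, which bounds $l(v_i)$. Consequently, for $c+1\le i\le2c+2$, vertex $v_i$ has label $\beta+1+i-c$ from the end of pulse $i-2$ to the end of the round. None of this changes a label ahead of the leading unit.

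*The other units.* These move together along forward edges in pulses $2,\dots,c$ and reach $v_{c-1}$. In pulse $c+1$ they have no admissible edge, and $l(v_{c-1})$ becomes $\beta+3$.

We claim that for $1\le j\le c-1$, pulse $c+1+j$ starts with these units at $v_{c-j}$ and with $l(v_{c-j})=\beta+j+2$. Moreover, $v_{c-j+1},\dots,v_c$ have labels 3 above those in (b), and $l(v_i)=\beta+c-i$ for $i<c-j$. We have just seen this for $j=1$. Given the claim for $j$, the only admissible edge leads to $v_{c-j-1}$. Its residual capacity equals the number of moving units, so they saturate it. The sweep then gives both $v_{c-j}$ and $v_{c-j-1}$ the label $\beta+j+3$. For $j=c-1$ this uses the fact that the unused entries now lead to labels at least $\beta+c+1$.

After pulse $2c$, conditions (a) and (b) therefore hold for $c+1$. In the last round one unit remains. It follows the route of a leading unit and needs at least $N$ pulses. The total is at least $NF$, and no vertex with excess ever has a choice of edge.

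If $F>N-2$, build the network for the value $N-2$ and add an edge $(s,t)$ for the difference. This preserves planarity and delays the execution by one pulse. •

### 5.3. Unit Networks with One Sweep

In a unit network we replace the ladder by a *drain*. It has layers $0,\dots,R$ and $w^2$ paths, called *lanes*, each descending through all layers. Layer 0 is $\{t\}$, layer 1 has a separate vertex for each lane, and every other layer has $w$ vertices. Above layer 1, lane $(\alpha,\beta)$ uses vertex $\alpha$ in even layers and vertex $\beta$ in odd layers. The lanes are edge-disjoint, and the drain has $O(w^2+Rw)$ vertices.

Each unit of flow gets its own lane. On the part of a lane that its unit has yet to descend, labels equal layer numbers. So a unit that enters its lane can follow it to $t$.

To specify an execution, we assign distinct admissible edges to the units in each pulse. A unit may wait only if no admissible edge is left for it.

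**Theorem 6:** There are unit networks on which some execution of $A_1$ takes $\Omega(n^{4/3})$ pulses.

**Proof:** Let $F=N=w^2$ with $w\ge3$. Take layers $B_0,\dots,B_N$ of $w+1$ vertices each, with all edges from $B_i$ to $B_{i-1}$. Give unit $j$, for $1\le j\le F$, a lane through these layers by the rule above. One vertex in each layer is on no lane, so every vertex above $B_0$ always has a residual edge to the next lower layer.

Join $s$ to the top of lane $j$ by a separate path, of length 2 for $j=1$ and of length 5 otherwise. Add *gates* $y_1,\dots,y_F$. Gate $y_j$ has edges from all of $B_0$, and one edge to layer 2$j$ of the drain, on the lane of unit $j$. There are $O(w^3)$ vertices. The source and the inner vertices of the separate paths get the label $n$ once the units have passed.

Suppose $B_i$ has label $2j+2+i$ for all $i$, unit $j$ is descending its lane, and the later units are descending four layers above it. This situation arises for $j=1$. Let $j<F$, and let unit $j$ reach $B_0$ in pulse $T$.

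The unit enters $y_j$ in pulse $T+1$, and the vertex it left rises by 2. It leaves $y_j$ in pulse $T+2$. The rest of $B_0$ rises by 2 in pulse $T+3$ and is then held by $y_{j+1}$. Used gates do not prevent this, since their only residual edges lead back to $B_0$. Layer $B_i$ then rises by 2 in pulse $T+3+i$.

The later units reach $B_1$ in pulse $T+3$ and wait there in pulse $T+4$, when $B_1$ rises. A unit in a layer $B_i$ that has just risen, with $1\le i<N$, has admissible edges both up and down its lane. If it goes up, it enters $B_{i+1}$ in the pulse in which that layer rises.

Let unit $j+1$ go up to $B_{N-2}$ and then descend. Let the others go up to $B_N$ and then descend. This restores the situation for $j+1$. Each repetition takes at least $N-2$ pulses, for a total of $\Omega(w^4)$. •

### 5.4. Unit Networks with Two Sweeps

In the last construction, a single unit on its way to the sink causes $g$ separate delays to all the units behind it.

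**Theorem 7:** There are unit networks on which some execution of $A_2$ takes $\Omega(n^{5/4})$ pulses.

**Proof:** *The network.* Let $g\ge2$ and $K=6g^2$. There are $g^2$ rounds $j=\gamma g+u$, where $0\le\gamma,u<g$. We call $\gamma$ the *group* and $u$ the *slope* of the round. Put $b_j=2g+2+2j$. Round $j$ has units $(j,r)$ for $0\le r\le K+g$. Those with $r<K$ are *scouts*. Vertices other than $s$ and those of the drain have a *depth*.

- Each unit has a *home* at depth $-1$, with an edge from $s$, and a *launcher* at depth 0.
- Each unit has a *route*, whose vertices and edges belong to the network. The route of scout $(j,r)$ starts at its launcher, passes through the *grid vertices* $(\gamma,i,r-iu)$ at depths $i=1,\dots,2g$, and enters its lane of the drain in layer $2j+1$. The route of any other unit of round $j$ is one edge from its launcher to its lane, in layer $b_j-1$.
- For $1\le i\le g$ and $0\le x<4g^2$ there is a *hub* $h(i,x)$ at depth 0. It starts a separate path through depths $1,\dots,2i-1$. The last vertex of this path has edges to $(\gamma,2i,x)$ for all $\gamma$.
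- Every home has an edge to every launcher and every hub.

Routes share grid vertices. They do not share edges, since a grid edge determines $\gamma$, $u$ and $r$. Each grid vertex $(\gamma,2i,x)$ attached to a hub path lies on one route in every round of group $\gamma$, because $0\le x+2iu<K$. The drain has $O(g^4)$ lanes and $O(g^2)$ layers. In total there are $O(g^4)$ vertices.

*The execution.* The first pulse fills the homes and gives $s$ the label $n$. The units not yet launched form the *crowd*. Time is divided into *beats* of three pulses.

In a *launch beat*, the crowd moves from its homes to a launcher, one unit leaves on its route, and the others return home. A launched unit advances in every pulse. In a *hub beat*, the crowd moves to a hub, waits for one pulse, and returns home.

Round $j$ launches its units in order of $r$. Each launch with $2g^2\le r<4g^2$ is followed by hub beats at $h(i,r-2iu)$ for $i=1,\dots,g$. The hub beats alone take $6g^5$ pulses in total. It remains to show that this is an execution of $A_2$.

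*The labels.* In round $j$, call a vertex of depth $i$ *low* if its label is $b_j-i$, and *high* if its label is at least $b_j-i+2$. The network is bipartite, and a label below $n$ has the parity of the depth. We show by induction that when a round starts, every vertex with a depth is low or high, the homes are low, and all units of earlier rounds have entered the drain. The initial distances give this for round 0.

During round $j$, a sweep leaves a vertex low exactly when it has a residual edge to a low vertex of the next depth, or a residual edge into the drain on a route of round $j$. By validity, a vertex on a route of round $j$ stays low until the unit of that route has left it. So launched units can advance as prescribed. The homes stay low until the last beat, because of their edges to the last launcher of the round.

Define the *rank* of a grid vertex $(\gamma,i,x)$ of the present group to be $x+iu$. The route of scout $(j,r)$ passes through the vertices of rank $r$. An edge of a route with a larger slope leads to a vertex of smaller rank. There are three kinds of grid vertex.

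(i) Vertices of negative rank, or of a later group, have been high from the start of the execution. Every path from them in the original network enters the drain in layer $2j+3$ or above.

(ii) Vertices of rank at least $K$, or of an earlier group, have no residual edge downwards. They are high after the first sweep of the round.

(iii) A vertex of rank $r$ with $0\le r<K$ becomes high in the first sweep after scout $(j,r)$ leaves it. Its remaining downward edges lead to higher layers of the drain, or to vertices of smaller rank at the next depth. The latter are already high, by (i) or by induction on $r$, since launches are at least three pulses apart.

*The beats.* In the second pulse of a launch beat, the route edge is the only admissible edge of the launcher. Once it is saturated, the launcher gets label $b_j+2$, and the crowd can return. The last beat of the round is slightly different and is treated below.

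Number the pulses of a scout's launch beat $0,1,2$. The scout leaves depth $2i$ in pulse $2i+1$, and the vertex it leaves becomes high in the first sweep of that pulse. If a hub path is attached there, its vertices then become high one per sweep. The successor of the hub becomes high in the second sweep of pulse $3i$, and the hub in the first sweep of pulse $3i+1$.

The $i$-th hub beat consists of pulses $3i$, $3i+1$ and $3i+2$. In the first, the hub is low, so the crowd can enter. In the second, the hub has no admissible edge, and it gets label $b_j+2$. In the third, the crowd can return.

At least $3g+3$ pulses separate the start of the last scout's launch beat from the start of the last beat of the round. By then all grid vertices, hub paths, hubs and other launchers are high. When the crowd enters the last launcher, its homes become high. In the next pulse the last unit leaves, and the two sweeps make first the launcher and then the remaining homes high.

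If another round follows, its launchers hold all homes at exactly $b_{j+1}+1$. The launcher holding the crowd has label $b_{j+1}+2$, so the crowd can return. Every vertex with a depth is now high for round $j$, and hence low or high for round $j+1$. This completes the induction. •

## 6. Conclusions

For integer capacities, the $O(n^2)$ bound on the first stage of Goldberg's algorithm sharpens to $\Theta(n\min(n,F))$. A second sweep in each pulse reduces this to $\Theta(n\min(n,\sqrt F))$. As a function of $n$ and $F$, this is optimal among all pulse methods, including those that are given exact labels for free.

On unit networks, two sweeps give $\Theta(n^{5/4})$ pulses and one sweep is polynomially worse. The lower bounds for unit networks use adversarial tie-breaking. We have not determined the exact exponent on unit networks for $A_1$, or for $A_k$ with $k\ge3$.
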